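\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The exact cost of learning an encoder in log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-linear models are a basic test case for theories of representation learning. Arora and Risteski proposed an encoder for such a model, assuming that its parameters are given. We ask how well one can encode when only unlabeled data is given.

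Suppose there are $M$ items with Gaussian vectors of dimension $d$ and scale $B$, and we observe $N$ users who emit $T$ items each. Over a wide range of parameters, we show that the least possible mean squared error of a learned encoder is
\[
(1+o(1))\left(\frac{d}{B^2T}+\frac{Md^2}{B^4T^2N}\right).
\]
A polynomial-time algorithm attains this error. No algorithm does better, even if it is told the representations of all the training users. As a result, (i) we obtain a necessary and sufficient condition for learning a valid encoder, with no logarithmic gap, which also corrects the earlier condition on $T$; (ii) encoders can be learned from data in which almost no item appears; and (iii) unlabeled data can reduce the number of labels needed from nearly linear in $M$ to polylogarithmic.
\end{abstract}

\section{Introduction}

A representation is of use only if the map that computes it can be found from data. Arora and Risteski \cite{AR} call this map an \emph{encoder}. Their main new construction of one (Theorem 4.2 there) is for a log-linear model of movie ratings. Each of $M$ movies has a Gaussian vector in $\R^d$ of scale $B$, and a user with hidden representation $h$ emits $T$ movies. The theorem asserts that the normalized sum of the emitted movies' vectors is close to $h$. It takes the movie vectors as known, and for learning them it points to empirical evidence.

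This paper removes that assumption and determines what its removal costs. With $N$ unlabeled users, the answer is governed by
\begin{equation}\label{eq:rho}
\rho=\rho_1+\rho_2,\qquad \rho_1=\frac{d}{B^2T},\qquad \rho_2=\frac{Md^2}{B^4T^2N}.
\end{equation}
The term $\rho_1$ is the price of seeing only $T$ movies of the user being encoded, and $\rho_2$ is the price of not knowing the model. We give a polynomial-time algorithm whose error is asymptotically $\rho$ (Section~\ref{s:upper}), and a lower bound that matches it, including the leading constant (Section~\ref{s:lower}). The same tools separate semi-supervised from supervised learning (Section~\ref{s:semi}).

For constant $B$, the results cover $\log M\ll d\ll M/\log M$, compared with $\log^2M\lesssim d\lesssim\sqrt M$ in \cite{AR}. They also show that the hypothesis $T=\Omega(\log M)$ in \cite{AR} is not sufficient. The right condition is $T\gg d/B^2$ (Section~\ref{s:known}).

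\section{A framework for learned encoders}

In the terminology of \cite{AR}, a function $f$ is a $(\gamma,\beta)$-\emph{valid encoder} if $\|f(x)-h\|\le(1-\gamma)\|h\|$ with probability at least $\beta$. We take the probability over a random user, with representation $h$ and datapoint $x$. Unlabeled data cannot reveal the coordinate system of the latent space, so a learned encoder must be judged up to one global rotation. This does not affect distances or linear classification.

\begin{defn}[Error of an encoder]
For fixed model parameters, the error of $f\colon[M]^T\to\R^d$ is
\[
\err(f)=\min_{Q\text{ orthogonal}}\ \E_{h,x}\|f(x)-Qh\|^2,
\]
where $(h,x)$ is a new user, independent of the data used to learn $f$.
\end{defn}

Our representations are unit vectors, so projecting the output onto the unit ball never increases the error. If $\err(f)\le\eps$, then a rotation of $f$ is $(1-\eps^{1/4},1-\eps^{1/2})$-valid by Markov's inequality. Conversely, a $(1-s,1-s')$-valid encoder has error at most $s^2+4s'$ after projection. Thus learning a $(1-o(1),1-o(1))$-valid encoder up to rotation is the same as achieving error $o(1)$.

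\subsection{Relation to earlier work}

{\bf Log-linear models.} The model is a static version of the one in \cite{ALLMR}. Estimators based on pointwise mutual information are analyzed for dynamic versions in \cite{LYC,Xu}. The entrywise guarantees of \cite{Xu} concern a regime in which every pair of items co-occurs, which here would require $NT^2=\Omega(M^2)$. Our condition $\rho_2\to0$ reads $NT^2\gg Md^2/B^4$.

{\bf Generalized factor models.} The closest algorithmic result we know is due to Huang and Gu \cite{HG}. For independent exponential-family entries, they give an efficient estimator that is minimax up to logarithms, and in which each factor is estimated as if the other were known. Their main statement has bounded rank and more than logarithmically many observations per row and column. We allow nearly linear rank and mostly empty columns, and we cover the regime $\rho_2\gg\rho_1$, where ignorance of the other factor dominates the error.

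{\bf Unbalanced low-rank estimation.} For linear models, it is known that one factor of a long matrix can be recoverable when the other is not. See \cite{CLCPC} for bounds up to logarithms, \cite{SZ} for weak recovery from very sparse data, and \cite{MW} for fixed rank and Gaussian noise. Formula \eqref{eq:rho} is what one would guess from fixed-rank spiked matrices \cite{BGN}. Those results do not cover a nonlinear model with growing rank and multinomial noise.

{\bf Techniques.} The use of Grothendieck's inequality to avoid logarithms in sparse problems comes from Gu\'edon and Vershynin \cite{GV}. Our refinement step is a form of the noisy power method \cite{HP}. The lower bound is a van Trees argument \cite{GL} on the sphere, combined with Gaussian integration by parts.

\section{The generative model}\label{s:model}

The movie vectors $W_1,\dots,W_M\sim N(0,B^2I_d)$ are independent and form the rows of a matrix $W$. A user draws $h$ uniformly from the unit sphere of $\R^d$. She then emits $x=(x_1,\dots,x_T)$, consisting of independent draws from
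\[
p_h(j)=e^{\ip{W_j}{h}}\Big/\sum_{i=1}^M e^{\ip{W_i}{h}} .
\]
Let $c(x)\in\R^M$ be her vector of counts. The learner knows $M,d,B,T$, but not $W$.

All limits are taken as $M\to\infty$, and we assume throughout that
\begin{equation}\label{eq:standing}
0<B=O(1),\qquad \log M=o(d),\qquad d\log M=o(M),\qquad d=o(N).
\end{equation}
The scale $B$ may tend to zero, so movie vectors of constant length are included. We call a target error $\eps=\eps(M)$ \emph{admissible} if, for some fixed integer $q\ge1$,
\[
\eps\to0,\qquad \frac dN+\frac{d\log M}{M}=o(\eps),\qquad \eps\ge d^{-q}.
\]
Every sequence that tends to zero slowly enough is admissible.

We need only crude facts about the partition function. Put $\phi_j(h)=e^{\ip{W_j}{h}-B^2/2}$ and $\bar\phi=\frac1M\sum_j\phi_j$, so that $Mp_h(j)=\phi_j(h)/\bar\phi(h)$.

\begin{lem}\label{l:partition}
Uniformly in unit vectors $h,h'$, every moment of $\phi_j(h)$ and $\bar\phi(h)$ of fixed integer order, positive or negative, is $O(1)$. Moreover,
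\[
\E_W(\phi_j-1)^4=O(B^4),\qquad \E_W(\bar\phi-1)^4=O(B^4/M^2),\qquad M\,\E_W\ip{p_h}{p_{h'}}=e^{B^2\ip h{h'}}+o(1).
\]
\end{lem}
\begin{proof}
The $\phi_j(h)$ are independent lognormal variables of mean one. Their moments are bounded, and Jensen's inequality transfers the bounds to $\bar\phi$. The fourth moments follow from $|e^y-1|\le|y|e^{|y|}$ and independence. The last expectation equals $\E_W[\phi_1(h)\phi_1(h')/(\bar\phi(h)\bar\phi(h'))]$. By H\"older's inequality, this is within $O(M^{-1/2})$ of $\E_W[\phi_1(h)\phi_1(h')]=e^{B^2\ip h{h'}}$.
\end{proof}

\section{Efficient and optimal learning of the encoder}\label{s:upper}

We can now state the main result. Probabilities are over $W$ and the training data.

\begin{thm}\label{t:main}
Let $\eps$ be admissible.\\
(i) Suppose $\rho\le\eps$. For every fixed $\delta>0$, there is a polynomial-time algorithm that, given $N$ unlabeled users, outputs vectors $\widehat W_1,\dots,\widehat W_M\in\R^d$ such that $f(x)=\frac1T\sum_{t}\widehat W_{x_t}$ has $\err(f)\le(1+\delta)\eps$ with probability $1-o(1)$.\\
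(ii) Suppose an algorithm, given $N$ users together with their representations, outputs $f$ with $\err(f)\le\eps$ with probability $1-o(1)$. Then $\rho\le(1+o(1))\eps$, whatever the running time.
\end{thm}

So the optimal error is $(1+o(1))\rho$ whenever $\rho$ itself is admissible. This holds, for example, if $\rho\to0$, $B^2T\le d^{O(1)}$ and $B^2T=o(\min\{N,M/\log M\})$. The threshold for validity needs nothing beyond \eqref{eq:standing}.

\begin{cor}\label{c:threshold}
A $(1-o(1),1-o(1))$-valid encoder can be learned up to rotation, with probability $1-o(1)$, if and only if
\[
T=\omega\!\left(\frac d{B^2}\right)\quad\text{and}\quad N=\omega\!\left(\frac{Md^2}{B^4T^2}\right).
\]
In that case it can be learned in polynomial time.
\end{cor}
\begin{proof}
If $\rho\to0$, apply (i) with an admissible $\eps\ge\rho$. If $\err(f)\to0$ in probability, then $\Pr[\err(f)\le\eps]\to1$ for some admissible $\eps$, and (ii) gives $\rho\to0$.
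\end{proof}

Learning the encoder can therefore be much easier than learning the model. Take $B=1$, $d\sim\log^2M$, $T\sim M^{1/3}$ and $N\sim M^{1/3}\log^5M$. The optimal error is $(1+o(1))/\log M$, although only $M^{2/3+o(1)}$ of the movies occur in the data.

Part (ii) is proved in Section~\ref{s:lower}. We describe the algorithm for part (i) and the idea of its analysis here. The full proof is in Appendix~\ref{a:upper}.

\subsection{The algorithm}\label{s:alg}

Let $b^2=d\,\E[te^{B^2t}]=B^2(1+O(1/d))$, where $t$ is the inner product of two independent uniform unit vectors. Represent a user by $a=\sqrt M\,c(x)/(bT)$. For an $n\times n$ matrix $E$, define
\[
\|E\|_\square=\max_{s,s'\in[-1,1]^n}s^\top Es',\qquad
\|E\|_G=\max_{\|y_u\|,\|y'_v\|\le1}\sum_{u,v}E_{uv}\ip{y_u}{y'_v}.
\]
The second norm is the value of a semidefinite program. Grothendieck's inequality (see \cite{GV}) says that $\|E\|_\square\le\|E\|_G\le2\|E\|_\square$.

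Fix a small constant $\theta\in(0,1/2)$ and split the users into $6q+3$ batches, each used once. One batch has $\lfloor(1-\theta)N\rfloor$ users, and serves as batch 1 of the last round below. The others have $n=\lfloor\theta N/(6q+2)\rfloor$ users.

\medskip\noindent{\bf Initialization.} Let $A,A'\in\R^{n\times M}$ have the users of two batches as rows, and let $\Pi=I-\frac1n\mathbf1\mathbf1^\top$. Find $Y,Y'\in\R^{n\times2n}$ minimizing, to within additive error 1,
\[
\|\Pi AA'^\top\Pi-YY'^\top\|_G,
\]
subject to all rows of $Y,Y'$ having norm at most $1$ and $\|Y\|^2,\|Y'\|^2\le(1+(d/n)^{1/4})\,n/d$. This is a semidefinite program in the Gram matrix of the $2n$ rows. Set $V=\frac dnA^\top\Pi Y$.

\medskip\noindent{\bf Refinement.} Perform $2q$ rounds, each with three new batches numbered $0,1,2$. Write $n_i$ for the size of batch $i$ and $\bar a_i$ for its mean.
\begin{enumerate}
\item Let $F(a)$ be the projection of $V^\top(a-\bar a_0)$ onto the ball of radius $1+\theta$.
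\item For $i=1,2$, let $V_i=\frac d{n_i}\sum_{u\in\text{batch }i}(a_u-\bar a_i)F(a_u)^\top$. Put $J=\frac12(V_1^\top V_2+V_2^\top V_1)$.
\item Let $\lambda_1\ge\dots\ge\lambda_d$ be the largest eigenvalues of $J$, with orthonormal eigenvectors forming the columns of $U$. Replace $V$ by $V^+=V_1\Theta$, where $\Theta=U\diag(\max\{\lambda_i,1-\theta\}^{-1/2})$.
\end{enumerate}

\noindent{\bf Output.} With $\bar a$ the mean of the remaining batch, return $f(x)=V^\top(a-\bar a)$. This is affine in $c(x)/T$, so it has the form stated in the theorem.

\subsection{Why it works}

After centering, we can write $a=Lh+z$. Here $L$ is nearly an isometry, and $z$, which contains both the sampling noise and the nonlinearity, is uncorrelated with $h$. The vector $z$ may be far longer than $Lh$, but it has small variance in every fixed direction. Second moments alone then show that $\Pi AA'^\top\Pi$ is close in $\|\cdot\|_\square$ to the matrix of latent inner products.

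Since $d$ grows, there is a further danger. An estimate that is good on average could miss $o(d)$ latent directions altogether, and this would spoil the rate. Minimizing $\|\cdot\|_G$ lets us test the solution against each direction separately.

In a refinement round, the error inherited from the previous round shrinks by a factor $o(1)$. What remains is the noise of the new user, which contributes $\rho_1$, and the sampling noise of $V_1$, which contributes $\rho_2$. We normalize using two independent batches because $V_1^\top V_1$ can be dominated by noise.

\section{The limits and the power of learned encoders}

All our lower bounds come from one identity, which expresses the score of a new user in two ways.

\medskip\noindent{\bf Setup:} Let $h_1,\dots,h_n$ be uniform unit vectors that are jointly independent of $W$. They may depend on each other. Let $h$ be uniform and independent of $W,h_1,\dots,h_n$. Given these, the users emit $x^1,\dots,x^n,x$ independently. Write $\mathcal D=(h_u,x^u)_{u\le n}$ and $P_h=I-hh^\top$, and put
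\[
r=c(x)-Tp_h,\qquad r_u=c(x^u)-Tp_{h_u},\qquad S=P_hW^\top r,\qquad S'=B^2\sum_{u}\ip r{r_u}P_hh_u .
\]
Below, $\dv$ is the divergence in $h$ on the sphere. We condition on any internal randomness of the learner when applying the next lemma.

\begin{lem}\label{l:score}
(a) Let $v=v(\mathcal D,x,h)$ be orthogonal to $h$ and smooth in $h$, with $v$ and $\dv v$ bounded. Then
\[
-\E\dv v=\E\ip vS=\E\ip v{S'}.
\]
The first equality holds even if $v$ also depends on $W$.\\
(b) We have $\E\ip S{S'}=0$, $\E\|S\|^2\le B^2T(d-1)$ and $\E\|S'\|^2\le(1+o(1))nB^4T^2/M$.\\
(c) If $y\perp h$ depends only on $h$, then $\E\ip y{S'}^2=O(nB^4T^2/(Md))\,\E\|y\|^2$.
\end{lem}
\begin{proof}
(a) The spherical gradient of $\log\Pr[x\mid h,W]$ is $S$. The first equality is therefore the divergence theorem.

For the second, fix $\mathcal D,x,h$. Let $\pi(W)$ be the Gaussian density of $W$ times the likelihood of all emissions. Then
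\[
\nabla_{W_j}\log\pi=-W_j/B^2+r(j)\,h+\sum_u r_u(j)\,h_u .
\]
The derivative of $r(j)\pi$ with respect to $W_j$ in direction $v$ integrates to zero. Since $r$ depends on $W$ only through $Wh$, and $v\perp h$, the factor $r(j)$ has derivative zero in that direction. Hence
\[
\E[r(j)\ip v{W_j}]=B^2\sum_u\E[r(j)r_u(j)\ip v{h_u}].
\]
Summing over $j$ gives the claim.

(b), (c) The vectors $P_hW_j$ are independent of $(Wh,x)$ given $h$. So $\E\|S\|^2=B^2(d-1)\E\|r\|^2\le B^2(d-1)T$.

Given $W$ and all representations, $r,r_1,\dots,r_n$ are independent and centered. This gives $\E\ip S{S'}=0$, and it removes the cross terms from the second moments of $S'$. The conditional covariance of $r$ is at most $T\diag(p_h)$, and similarly for $r_u$. Thus the conditional mean of $\ip r{r_u}^2$ is at most $T^2\ip{p_h}{p_{h_u}}$. Now average over $W$ by Lemma~\ref{l:partition}. For (b), use $\E e^{B^2\ip h{h_u}}\to1$. For (c), use $e^{B^2\ip h{h_u}}=O(1)$ and $\E\ip y{h_u}^2=\E\|y\|^2/d$.
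\end{proof}

\subsection{Known movie vectors: $T\gg d/B^2$ is necessary}\label{s:known}

\begin{prop}\label{p:known}
Every encoder $f$, even one that depends on $W$, satisfies
\[
\E_{W,h,x}\|f(x)-h\|^2\ge\frac{d-1}{d-1+B^2T}.
\]
\end{prop}
\begin{proof}
We may assume $\|f\|\le1$. Let $m=\E\ip fh$ and $v=P_hf$, so that $-\dv v=(d-1)\ip fh$. Lemma~\ref{l:score} and Cauchy--Schwarz give $\E\|v\|^2\ge m^2(d-1)/(B^2T)$. The error is at least $(1-m)^2+\E\|v\|^2$. Minimizing over $m$ gives the bound.
\end{proof}

It follows that Theorem 4.2 of \cite{AR} cannot hold as stated. The choice $B=1$, $d\sim\log^3M$, $T\sim\log^2M$ meets its hypotheses, yet every encoder has mean squared error at least $1-o(1)$. The proof there bounds the conditional mean of $\sum_tW_{x_t}$ in the directions orthogonal to $h$, but omits the fluctuation around that mean. By Proposition~\ref{p:known} and Corollary~\ref{c:threshold} (with $N$ large), a valid encoder exists exactly when $B^2T/d\to\infty$.

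\subsection{Unknown movie vectors: the matching lower bound}\label{s:lower}

The best rotation in $\err(f)$ depends on $W$, so Lemma~\ref{l:score} does not apply directly. We first give the learner enough extra users to find that rotation.

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Assume $\|f\|\le1$. Fix $\theta\in(0,1)$ and let $K=\lfloor\theta N/d\rfloor$, so that $K\eps\to\infty$. Draw $K$ independent Haar-random orthonormal bases. Reveal $Kd$ extra users whose representations are the vectors of these bases. In total there are $n\le(1+\theta)N$ users.

Let $R(Q)=\E_{h,x}\|f(x)-Qh\|^2$, with minimum $e=\err(f)$ attained at $Q_*$. Let $C=\E_{h,x}[(f(x)-Q_*h)h^\top]$. Let $\widehat R$ and $\widehat C$ be the corresponding averages over the extra users. The average of $hh^\top$ over a basis is exactly $I/d$, so
\[
\widehat R(Q)-R(Q)=\widehat R(Q_*)-e-2\ip{\widehat C-C}{Q-Q_*}.
\]
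Condition on $W$ and $f$. Each basis contributes to $\widehat R(Q_*)$ an average that lies in $[0,4]$ and has mean $e$. So the variance of $\widehat R(Q_*)$ is at most $4e/K$. The $d$ terms that a basis contributes to $\widehat C$ are orthogonal, so $\E\|\widehat C-C\|_F^2\le e/(Kd)$. Since $\|Q-Q_*\|_F\le2\sqrt d$, the deviation $\zeta=\sup_Q|\widehat R(Q)-R(Q)|$ satisfies
\begin{equation}\label{eq:zeta}
\E[\zeta^2\mid W,f]\le36e/K .
\end{equation}

Let $\widehat Q$ minimize $\widehat R$, and let $\chi$ be the indicator of $\widehat R(\widehat Q)\le(1+\theta)\eps$. Both are computed from the revealed data. By \eqref{eq:zeta} and the hypothesis, $\Pr[\chi=1]\to1$.

If $e\le4\eps$, the conditional mean of $\zeta$ is at most $12\sqrt{\eps/K}$. If $e>4\eps$, then $\chi=1$ forces $\zeta\ge e/2$. In that case $\chi\zeta\le2\zeta^2/e$, whose conditional mean is at most $72/K$. Both bounds are $o(\eps)$. Hence $g=\widehat Q^\top f(x)$ satisfies
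\[
\E[\chi\|g-h\|^2]=\E[\chi R(\widehat Q)]\le(1+\theta+o(1))\eps,
\]
and in particular $\E[\chi\ip gh]\to1$.

Now apply Lemma~\ref{l:score} to $v=\chi P_hg$, noting that $\|v\|\le\chi\|g-h\|$. Let $I_1,I_2$ be the bounds on $\E\|S\|^2,\E\|S'\|^2$ from part (b), and let $\alpha=I_2/(I_1+I_2)$. Then
\[
(1-o(1))\,d^2=\big(\E\ip v{\alpha S+(1-\alpha)S'}\big)^2\le\frac{\E\|v\|^2}{1/I_1+1/I_2}.
\]
Therefore $(1+\theta+o(1))\eps\ge(1-o(1))(\rho_1+\rho_2/(1+\theta))$. Since $\theta$ was arbitrary, the claim follows.
\end{proof}

\subsection{Saving labels with a learned encoder}\label{s:semi}

Arora and Risteski separate semi-supervised from supervised learning in a linear mixture model. We can now do so in the log-linear model.

\medskip\noindent{\bf Setup:} The label of a user is $\ell(h)=\mathrm{sgn}\ip wh$, where $w$ is a uniform unit vector independent of everything else. The learner has $n$ labeled users. Error probabilities are averaged over all the randomness.

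\begin{thm}
(i) Given $f$ with $\err(f)\le\eps$, learned from separate unlabeled users, a polynomial-time algorithm predicts the label of a new user with error probability $O((\eps+d/n)^{1/4})$.\\
(ii) Without unlabeled users, every algorithm is correct with probability at most
\[
\frac12+O\left(\sqrt{\frac{nB^4T^2}{Md^2}}\right),
\]
even if it is given $w$ and the representations of the labeled users.
\end{thm}
\begin{proof}
(i) Assume $\|f\|\le1$, and let $Q$ attain $\err(f)$. Minimize the empirical hinge loss over linear functions of $f(x)$ of norm at most $\kappa\sqrt d$. By the Rademacher bound for linear classes \cite{BM}, the expected excess hinge loss is $O(\kappa\sqrt{d/n})$. Averaged over $w$, the hinge loss of the vector $\kappa\sqrt d\,Qw$ is at most
\[
\Pr\big[\kappa\sqrt d\,|\ip wh|\le1\big]+\kappa\sqrt d\;\E|\ip{Qw}{f(x)-Qh}|\le O(1/\kappa)+\kappa\sqrt\eps .
\]
The hinge loss bounds the error probability. Take $\kappa=(\eps+d/n)^{-1/4}$.

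(ii) Fix $w$, and let $\hat\ell(\mathcal D,x)\in\{\pm1\}$ be the prediction. Let $\ell'$ be a polynomial of mean zero on the sphere. The spherical Laplacian has spectral gap $d-1$, so there is a gradient field $y$ with $-\dv y=\ell'$ and $\E\|y\|^2\le\E\ell'^2/(d-1)$. Parts (a) and (c) of Lemma~\ref{l:score}, with $v=\hat\ell y$, give
\[
\big(\E[\hat\ell\,\ell'(h)]\big)^2\le\E\ip y{S'}^2=O\!\left(\frac{nB^4T^2}{Md^2}\right)\E\ell'^2 .
\]
Since $\ell$ has mean zero, we may let $\ell'\to\ell$ in $L^2$.
\end{proof}

For instance, let $B=1$, $d\sim\log^2M$ and $T\sim\log^3M$. Then $M/\log M$ unlabeled users and $\log^3M$ labels give error $o(1)$. A supervised learner needs $\Omega(M/\log^2M)$ labels to beat a coin flip by a constant.

\section{Conclusion}

In the log-linear model, the optimal error of a learned encoder is given by a two-term formula and is attained in polynomial time. To first order, an unlabeled user is worth as much as a user whose representation is revealed.

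Some questions remain. Our guarantee is in mean square and holds with probability $1-o(1)$; we do not prove a failure probability as small as the $\exp(-\log^2M)$ stated in \cite{AR}. We also do not determine the exact error when $\rho$ is not admissible. The most interesting such case is constant $\rho$, where the analogy with spiked matrices suggests a phase transition.

\appendix
\section{Proof of Theorem~\ref{t:main}(i)}\label{a:upper}

In this appendix, $\E$ and $\Pr$ refer to new users, with $W$ and all earlier batches fixed. The symbols $O_P$ and $o_P$ refer to all the randomness. We often use that a nonnegative variable whose conditional mean is $O_P(s)$ is itself $O_P(s)$, and likewise for $o_P$. Every batch has size of order $N$, and we write $\gamma=(\eps+1/d)^{1/2}$.

Besides Grothendieck's inequality, we use the following known facts.
\begin{itemize}
\item[(F1)] \cite[Lemma 1 and the remark after it]{Ol} Let $Y_1,\dots,Y_M$ be i.i.d.\ in a separable Hilbert space, with $\|Y_1\|\le R$ and $\|\E Y_1Y_1^*\|\le1$. Then $\|\frac1M\sum_jY_jY_j^*-\E Y_1Y_1^*\|\ge s$ with probability at most $(2M)^2\exp(-Ms^2/(16R^2+8R^2s))$.
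\item[(F2)] For a uniform unit vector $h$, we have $\E e^{\ip vh}\le e^{\|v\|^2/(2d)}$. If $H$ has $n\ge d$ independent such rows, then $\|\frac dnH^\top H-I\|=O_P(\sqrt{d/n})$ \cite[Theorem 4.6.1]{Ve}.
\item[(F3)] (Hoffman--Wielandt, Mirsky) The ordered eigenvalues of symmetric matrices, and the ordered singular values of arbitrary matrices, are $1$-Lipschitz from the Frobenius norm to $\ell_2$.
\end{itemize}

\subsection{Signal and noise}

The algorithm uses only differences between users' vectors, so from now on we replace $a$ by $a-\E a$. Define
\[
\mu(h)=\frac{\sqrt M}{b}\Big(p_h-\frac{\mathbf 1}M\Big),\qquad \xi=\frac{\sqrt M}{b}\Big(\frac{c(x)}T-p_h\Big),\qquad L=d\,\E[\mu h^\top],\qquad \nu=\mu-\E\mu-Lh .
\]
Then $a=Lh+z$, where $z=\nu+\xi$ satisfies $\E z=0$ and $\E zh^\top=0$. Let $\Gamma_\nu$ and $\Gamma_\xi$ be the covariances of $\nu$ and $\xi$. The covariances of $z$ and $a$ are $\Gamma=\Gamma_\nu+\Gamma_\xi$ and $\Sigma=LL^\top/d+\Gamma$. Write $\|V\|_\Gamma=\|\Gamma^{1/2}V\|_F$.

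\begin{lem}\label{l:pop}
(a) $\|L^\top L-I\|=o_P(1)$ and $\|L^\top L-I\|_F^2=o_P(d\eps)$.\\
(b) $\|\Gamma_\xi\|=O_P(\eps/d)$, $\|\Gamma\|=O_P(\gamma/d)$, $\|\Sigma\|=O_P(1/d)$ and $\tr\Sigma^2=O_P(N\eps/d^2)$.\\
(c) $\E\|L^\top\nu\|^2=o_P(\eps)$, $\|L\|_\Gamma^2\le\rho_1+o_P(\eps)$ and $\E\|L^\top\xi\|^4=O_P(\eps^2)$.\\
(d) $\E\big(\frac{d^2}Na^\top\Gamma a-\rho_2\big)_+=o_P(\eps)$.
\end{lem}
\begin{proof}
\emph{The kernel.} We work in $L^2$ of the uniform probability measure on the sphere. The functions $\psi_j=(\phi_j-1)/b$ are i.i.d. Define operators $\Phi,\Phi_0\colon L^2\to\R^M$ by $(\Phi g)_j=\ip{\mu_j}g$ and $(\Phi_0g)_j=\ip{\psi_j}g/\sqrt M$. We have
\[
\mu_j-\frac{\psi_j}{\sqrt M}=\frac{\phi_j(1-\bar\phi)}{b\sqrt M\,\bar\phi}.
\]
So Lemma~\ref{l:partition} and H\"older's inequality give $\|\Phi-\Phi_0\|_\HS^2=O_P(1/M)$. That lemma also gives $\E_W\|\psi_j\|^4=O(1)$, and hence $\|\Phi\|_\HS=O_P(1)$.

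With $t=\ip h{h'}$, the operator $\mathcal K=\E_W\Phi_0^*\Phi_0$ has kernel
\[
(e^{B^2t}-1)/b^2=B^2t/b^2+B^4t^2/(2b^2)+O(|t|^3).
\]
Let $\mathcal P_1$ project onto linear functions, and $\mathcal P_2$ onto spherical harmonics of degree at least two. By rotation invariance, both commute with $\mathcal K$. The definition of $b$ gives $\mathcal K\mathcal P_1=\mathcal P_1/d$. The kernel $t^2$ has eigenvalue $1/d$ in degree zero, $2/(d(d+2))$ in degree two, and $0$ otherwise. The cubic remainder has Hilbert--Schmidt norm $O(d^{-3/2})$. Thus $\|\mathcal K\|=O(1/d)$ and $\|\mathcal K\mathcal P_2\|=O(d^{-3/2})$.

\emph{Concentration.} Since $\log M=o(d)$, we have $\max_j\|W_j\|^2=(1+o_P(1))B^2d$. On the event $\|W_j\|^2\le2B^2d$, the subgaussian bound in (F2) gives $\|\psi_j\|=O(1)$. Setting $\psi_j$ to zero off this event changes $\mathcal K$ by $e^{-\Omega(d)}$, and with high probability it does not change $\Phi_0$.

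Apply (F1) to the truncated functions, multiplied by a small constant times $\sqrt d$. This gives
\[
d\,\|\Phi_0^*\Phi_0-\mathcal K\|=O_P\big(\sqrt{d\log M/M}\big)=o_P(\sqrt\eps).
\]
Independence also gives $\E_W\|\Phi_0^*\Phi_0-\mathcal K\|_\HS^2\le\E_W\|\psi_1\|^4/M$. In particular, $\|\Phi_0\|$ and $\|\Phi\|$ are $O_P(d^{-1/2})$, so $\|\Phi^*\Phi-\Phi_0^*\Phi_0\|_\HS=O_P((dM)^{-1/2})$. Altogether,
\begin{equation}\label{eq:kernel}
\|\Phi^*\Phi-\mathcal K\|=O_P(\sqrt\eps/d),\qquad\|\Phi^*\Phi-\mathcal K\|_\HS^2=O_P(1/M).
\end{equation}

\emph{The signal and the nonlinearity.} In the orthonormal basis $(\sqrt d\,h_i)_{i\le d}$, the restriction of $\Phi$ to linear functions has matrix $L/\sqrt d$. So \eqref{eq:kernel} gives (a). Since $\Gamma_\nu=\Phi\mathcal P_2\Phi^*$, it also gives
\[
\|\Gamma_\nu\|=O_P(\gamma/d),\qquad \E\|L^\top\nu\|^2=d\,\|\mathcal P_1\Phi^*\Phi\mathcal P_2\|_\HS^2=O_P(d/M).
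\]

\emph{The sampling noise.} We have $\Gamma_\xi\preceq\frac M{b^2T}\diag(\E p_h)$. By (F2) and Lemma~\ref{l:partition}, uniformly in $j$,
\[
M\,\E p_h(j)\le e^{\|W_j\|^2/(2d)-B^2/2}+\|\phi_j\|\,\|1/\bar\phi-1\|\le1+o_P(1).
\]
So $\|\Gamma_\xi\|\le(1+o_P(1))/(B^2T)=(1+o_P(1))\rho_1/d$. This gives the operator norms in (b) and the bound on $\|L\|_\Gamma$. Next, $\Sigma-\Gamma_\xi\preceq\Phi\Phi^*$, so
\[
\tr\Sigma^2\le2\|\Phi\|^2\|\Phi\|_\HS^2+2M\|\Gamma_\xi\|^2=O_P(1/d+N\rho_2/d^2).
\]
This completes (b).

Row $j$ of $L$ has norm at most $\sqrt d\,(\|\psi_j\|/\sqrt M+\|\Phi-\Phi_0\|_\HS)$, which is $O_P(\sqrt{d/M})$ uniformly in $j$. Given $h$, the vector $L^\top\xi$ is therefore an average of $T$ independent centered vectors of norm $O_P(\sqrt d/B)$. Its fourth moment is $O_P(\rho_1^2)$, which completes (c).

\emph{Part (d).} First, $\frac{d^2}N\E a^\top\Gamma_\nu a\le\frac{d^2}N\|\Phi\|_\HS^2\|\Sigma\|=O_P(d/N)=o_P(\eps)$. Next, with $r=c(x)-Tp_h$,
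\[
\frac{d^2}Na^\top\Gamma_\xi a\le(1+o_P(1))\left(\sqrt{\frac{d\rho_1}N}\,\|\mu-\E\mu\|+\sqrt{\frac{\rho_2}T}\,\|r\|\right)^2 .
\]
The first summand has second moment $o_P(\eps)$, and the second has second moment at most $\eps$. So it suffices to show that $\E(\|r\|^2/T-1)_+=o_P(1)$.

Expand $\|r\|^2=\sum_{s,t}\ip{e_{x_s}-p_h}{e_{x_t}-p_h}$, where $e_j$ are the standard basis vectors. Each diagonal term is at most $1+\|p_h\|^2$. Given $h$, the off-diagonal sum has second moment at most $2T^2\|p_h\|^2$. Finally, $\E\|p_h\|^2=(1+b^2\|\Phi\|_\HS^2)/M=o_P(1)$.
\end{proof}

\subsection{The initialization}

Call a random matrix \emph{negligible} if it equals $E_1+E_2$ with $\|E_1\|=o_P(1)$ and $\|E_2\|_F^2=o_P(d\eps)$. Any $E$ with $\|E\|_F^2=o_P(d\gamma^2)$ is negligible: since $d\gamma^2=d\eps+1$, we can take $E_1=E$ when $d\eps\le1$ and $E_2=E$ otherwise.

Call $V$ \emph{$\sigma$-good} if $\|V\|_\Gamma^2=O_P(\sigma)$ and $L^\top V-Q$ is negligible for some $Q$ with $QQ^\top=I_d$. We will show that the initial $V$ is $\gamma^2$-good. The following bound is what avoids logarithms.

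\begin{lem}\label{l:cut}
Let $(y_u)_{u\le n}$ and $(y'_v)_{v\le n}$ be independent i.i.d.\ samples, with second moment matrices $\Lambda$ and $\Lambda'$. Then
\begin{align*}
\E\max_{s\in[-1,1]^n}\Big\|\sum_us_uy_u\Big\|&\le n\|\Lambda\|^{1/2}+2\sqrt{n\tr\Lambda},\\
\E\big\|(\ip{y_u}{y'_v})_{u,v}\big\|_\square&\le n^2\sqrt{\|\Lambda\|\|\Lambda'\|}+4n^{3/2}\sqrt{\tr\Lambda\Lambda'}.
\end{align*}
\end{lem}
\begin{proof}
Let $\bar y$ be the sum of the $y_u$ with independent random signs. For any bounded set $\mathcal W$, symmetrization and contraction \cite{LT} give
\[
\E\sup_{w\in\mathcal W}\sum_u|\ip{y_u}w|\le n\sup_{w\in\mathcal W}\|\Lambda^{1/2}w\|+2\,\E\sup_{w\in\mathcal W}\ip{\bar y}w .
\]
Taking $\mathcal W$ to be the unit ball proves the first claim.

For the second, condition on the $y'_v$ and take $\mathcal W=\{\sum_vs'_vy'_v:s'\in[-1,1]^n\}$. After averaging over the $y'_v$, the last term is $2\sum_v\E|\ip{\bar y}{y'_v}|\le2n\sqrt{n\tr\Lambda\Lambda'}$. The other term is bounded by the first claim, applied to the vectors $\Lambda^{1/2}y'_v$.
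\end{proof}

\begin{lem}\label{l:init}
The matrix $V=\frac dnA^\top\Pi Y$ is $\gamma^2$-good.
\end{lem}
\begin{proof}
\emph{The program fits the latent inner products.} Write $A=HL^\top+Z$ and $A'=H'L^\top+Z'$. Then $AA'^\top-HH'^\top$ is the sum of $H(L^\top L-I)H'^\top$ and three terms involving $Z$ or $Z'$. By (F2) and Lemma~\ref{l:pop}(a), the first has $\square$-norm $o_P(n^2/d)$. By Lemma~\ref{l:cut}, each of the others has expected $\square$-norm at most
\[
n^2\sqrt{\|\Sigma\|\|\Gamma\|}+4n^{3/2}\sqrt{\tr\Sigma^2}=O_P\big((\sqrt\gamma+\sqrt\eps)\,n^2/d\big).
\]
Multiplying by $\Pi$ on both sides increases the $\square$-norm by a factor of at most 4. Also, $\|(I-\Pi)H\|$ and $\|(I-\Pi)H'\|$ are $O_P(1)$, so $\|\Pi HH'^\top\Pi-HH'^\top\|_\square=O_P(n\sqrt{n/d})$. Hence $\|\Pi AA'^\top\Pi-HH'^\top\|_\square=o_P(n^2/d)$.

By (F2), the pair $(H,H')$, padded with zero columns, is feasible with high probability. Grothendieck's inequality and the triangle inequality now show that $\Delta=YY'^\top-HH'^\top$ satisfies
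\begin{equation}\label{eq:delta}
\|\Delta\|_\square=o_P(n^2/d),\qquad\text{and }\|\Delta\|\le4n/d\text{ with high probability}.
\end{equation}

\emph{No direction is missed.} For a unit vector $v\in\R^d$, put $s=\sqrt d\,Hv$ and $s'=\sqrt d\,H'v$. Fix $\tau\in(0,1)$. By (F2), $\E e^{s_u^2/3}\le\sqrt3$, and so $\E e^{(|s_u|-\kappa)_+^2/4}\le1+\sqrt3e^{-\kappa^2/12}$. Take $\kappa=\kappa(\tau)$ to be a large constant. By Chernoff's bound, $s$ is within distance $\tau\sqrt n$ of the cube $[-\kappa,\kappa]^n$, except with probability $e^{-\tau^2n/8}$.

Since $d=o(n)$, we can take a union bound over a $\tau$-net of size $(3/\tau)^d$. So with high probability, for every unit $v$, both $s$ and $s'$ are within $3\tau\sqrt n$ of the cube. By \eqref{eq:delta},
\[
|s^\top\Delta s'|\le\kappa^2\|\Delta\|_\square+O(\tau n^2/d).
\]
As $\tau$ is arbitrary, $\sup_v|s^\top\Delta s'|=o_P(n^2/d)$.

Uniformly in $v$, we have $s^\top HH'^\top s'=(1+o_P(1))n^2/d$. Hence $\ip{Y^\top s}{Y'^\top s'}=(1+o_P(1))n^2/d$. By the constraints of the program, both vectors in this inner product have norm at most $(1+o_P(1))n/\sqrt d$. It follows that $\|Y^\top s\|=(1+o_P(1))n/\sqrt d$, uniformly in $v$.

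Thus all $d$ singular values of $\frac dnH^\top Y$ are $1+o_P(1)$. The matrix $P=\frac dnH^\top\Pi Y$ differs from it by $O_P(\sqrt{d/n})$ in operator norm. So $\|P-Q\|=o_P(1)$ for some $Q$ with $QQ^\top=I_d$.

\emph{The signal part.} We have $V=LP+\frac dnZ^\top\Pi Y$, and $\|L^\top LP-Q\|=o_P(1)$. Since $\|\Pi Y\|=O(\sqrt{n/d})$, it remains to show that $\sqrt{d/n}\,ZL$ is negligible. Split it as $\Psi_\nu+\Psi_\xi$ according to $z=\nu+\xi$. By Lemma~\ref{l:pop}, $\|\Psi_\nu\|_F^2=o_P(d\eps)$, and
\[
\E\|\Psi_\xi^\top\Psi_\xi\|_F^2\le\|dL^\top\Gamma_\xi L\|_F^2+\frac{d^2}n\E\|L^\top\xi\|^4=O_P(d\eps^2).
\]
So the singular values of $\Psi_\xi$ above $\eps^{1/4}$ have squares summing to $O_P(d\eps^{3/2})$. Splitting the singular value decomposition at $\eps^{1/4}$ shows that $\Psi_\xi$ is negligible.

\emph{The noise part.} First, $\|LP\|_\Gamma^2=O_P(\eps)$. The rows of $\Pi Y$ have norm at most 2, so Grothendieck's inequality gives
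\[
\|Z^\top\Pi Y\|_\Gamma^2\le4\|Z\Gamma Z^\top\|_G\le8\max_{s\in[-1,1]^n}\Big\|\sum_us_u\Gamma^{1/2}z_u\Big\|^2 .
\]
By Lemma~\ref{l:cut}, this is $O_P(n^2\|\Gamma\|^2+n\tr\Gamma^2)=O_P(\gamma^2n^2/d^2)$. Hence $\|V\|_\Gamma^2=O_P(\gamma^2)$.
\end{proof}

\subsection{One round of refinement}

\begin{lem}\label{l:step}
Let $V$ be $\sigma$-good, where $\eps\le\sigma=O(\gamma^2)$. Write $\eta$ for any quantity that is $o_P(\eps)+O_P(\gamma\sigma)$. Then there is an orthogonal $d\times d$ matrix $Q^+$ such that
\[
\|L^\top V^+-Q^+\|_F^2\le d\eta,\qquad
\|V^+\|_\Gamma^2\le\frac1{1-\theta}\Big(\rho_1+(1+\theta)^2\frac N{n_1}\rho_2\Big)+\eta .
\]
In particular, $V^+$ is $(\eps+\gamma\sigma)$-good.
\end{lem}
\begin{proof}
\emph{The population update.} We use the inequality
\begin{equation}\label{eq:cs}
\|\E[yy'^\top]\|_F^2\le\|\E yy^\top\|\;\E\|y'\|^2,
\end{equation}
which follows by applying Cauchy--Schwarz to each column.

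Write $L^\top V=Q+E_1+E_2$, as in the definition of $\sigma$-good. Then $y=V^\top(a-\bar a_0)$ equals $(Q+E_1)^\top h+w$, where
\[
\E\|w\|^2=\|E_2\|_F^2/d+\|V\|_\Gamma^2+\|V^\top\bar a_0\|^2=O_P(\sigma).
\]
Here $\|V^\top\bar a_0\|^2=O_P(1/N)$, because $\tr V^\top\Sigma V=O_P(1)$.

With high probability, $\|Q+E_1\|\le1+\theta/2$. Since $F$ is the projection of $y$ onto the ball of radius $1+\theta$, we then have
\[
\|F-(Q+E_1)^\top h\|\le\|w\|,\qquad\|F-y\|\le\|w\|\mathbf 1_{\mathcal A},\qquad\text{where }\mathcal A=\{\|w\|>\theta/2\}.
\]
Now $\Pr[\mathcal A]=o_P(1)$, and $\|\E hh^\top\mathbf 1_{\mathcal A}\|\le\sqrt{3\Pr[\mathcal A]}/d$ by Cauchy--Schwarz. So \eqref{eq:cs} gives $\|d\,\E[h(F-y)^\top]\|_F^2=o_P(d\sigma)$, and this matrix is negligible. Since $d\,\E[hy^\top]=L^\top V$, the matrix $d\,\E[hF^\top]-Q$ is negligible too.

Because $\E zh^\top=0$, inequality \eqref{eq:cs} also gives $\|d\,\E[zF^\top]\|_F^2\le d^2\|\Gamma\|\,\E\|w\|^2=O_P(d\gamma\sigma)$. Altogether, $\bar V=d\,\E[aF^\top]$ satisfies
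\begin{equation}\label{eq:vbar}
\bar V=L(Q+E)+C,\qquad\|E\|=o_P(1),\qquad\|C\|_F^2\le d\eta .
\end{equation}
By Lemma~\ref{l:pop}, $\|\bar V\|_\Gamma\le(1+o_P(1))\|L\|_\Gamma+O_P(\sqrt{\gamma\eta})$. Consequently $\|\bar V\|_\Gamma^2\le\rho_1+\eta$. Also $\|\bar V\|_F^2=O_P(d)$, so $\tr\bar V^\top\Sigma\bar V=O_P(1)$.

\emph{Sampling error.} Let $F_u=F(a_u)$, with mean $\bar F_i$ over batch $i$. Then
\[
D_i:=V_i-\bar V=\frac1{n_i}\sum_{u}(d\,a_uF_u^\top-\bar V)-d\,\bar a_i\bar F_i^\top .
\]
Since $\|F\|\le2$, we have $\E D_iD_i^\top\preceq O(d^2/N)\Sigma$. The matrices $D_1,D_2$ are conditionally independent, so $\E\|D_1^\top D_2\|_F^2=O(d^4/N^2)\tr\Sigma^2=O_P(d^2\eps/N)$. It follows that
\begin{equation}\label{eq:J}
\|J-\bar V^\top\bar V\|_F^2+\|L^\top D_1\|_F^2=O_P(d^2/N)=o_P(d\eps).
\end{equation}

\emph{The noise, with its constant.} We have $\|\E F\|\le\E\|w\|=o_P(1)$, so $\|\bar F_1\|=o_P(1)$. Also $\E\|d\,\bar a_1\|_\Gamma^2=d^2\tr(\Gamma\Sigma)/n_1=O_P(\eps)$. Hence $\|d\,\bar a_1\bar F_1^\top\|_\Gamma^2=o_P(\eps)$, and we may ignore this part of $V_1$.

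The matrices $X_u=\Gamma^{1/2}(d\,a_uF_u^\top-\bar V)$ are i.i.d.\ and centered. Let $\mathcal C$ be their covariance operator for the Frobenius inner product. Then $\tr\mathcal C\le4d^2\tr\Gamma\Sigma=O_P(N\eps)$. For $\|\Xi\|_F=1$,
\[
\E\ip\Xi{X_u}^2\le4d^2\,\E\|\Xi^\top\Gamma^{1/2}a\|^2\le4d^2\|\Gamma\|\|\Sigma\|,
\]
so $\|\mathcal C\|=O_P(1)$. Now expand $\|\Gamma^{1/2}\bar V+\frac1{n_1}\sum_uX_u\|_F^2$. Besides $\|\bar V\|_\Gamma^2$, there are three kinds of terms.
\begin{itemize}
\item The cross term with $\Gamma^{1/2}\bar V$ is $O_P(N^{-1/2})\|\bar V\|_\Gamma$, which is at most $\eta$.
\item The sum $n_1^{-2}\sum_{u\ne u'}\ip{X_u}{X_{u'}}$ has second moment at most $2\tr(\mathcal C^2)/n_1^2=O_P(\eps/N)$. So it is $o_P(\eps)$.
\item We have $\|X_u\|_F\le(1+\theta)d\,(a_u^\top\Gamma a_u)^{1/2}+\|\bar V\|_\Gamma$. By Lemma~\ref{l:pop}(d), $n_1^{-2}\sum_u\|X_u\|_F^2\le(1+\theta)^2\frac N{n_1}\rho_2+o_P(\eps)$.
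\end{itemize}
Thus $\|V_1\|_\Gamma^2\le\rho_1+(1+\theta)^2\frac N{n_1}\rho_2+\eta$. Since $\|\Theta\|^2\le1/(1-\theta)$, the second inequality of the lemma follows.

\emph{The normalization.} Let $s_1\ge s_2\ge\cdots$ be the singular values of $\bar V$. The top $d$ singular values of $L(Q+E)$ are $1+o_P(1)$. So (F3), \eqref{eq:vbar} and \eqref{eq:J} give
\[
\sum_{i\le d}(\sqrt{1-\theta}-s_i)_+^2\le d\eta,\qquad\sum_{i\le d}(\lambda_i-s_i^2)^2\le d\eta .
\]
Hence $\|\Theta^\top J\Theta-I\|_F^2=(1-\theta)^{-2}\sum_{i\le d}(1-\theta-\lambda_i)_+^2\le d\eta$. By \eqref{eq:J} again, $\|(\bar V\Theta)^\top\bar V\Theta-I\|_F^2\le d\eta$. The polar decomposition then gives a matrix $U_*$ with orthonormal columns and $\|\bar V\Theta-U_*\|_F^2\le d\eta$. Likewise, Lemma~\ref{l:pop}(a) gives $L_*$ with orthonormal columns, the same range as $L$, and $\|L-L_*\|_F^2=o_P(d\eps)$.

By \eqref{eq:vbar}, $\|(I-L_*L_*^\top)U_*\|_F^2\le d\eta$. The left side equals $\sum_i(1-t_i^2)$, where $t_i\in[0,1]$ are the singular values of $L_*^\top U_*$. Since $(1-t_i)^2\le1-t_i^2$, some orthogonal $Q^+$ has $\|L_*^\top U_*-Q^+\|_F^2\le d\eta$. Finally,
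\[
L^\top V^+-L_*^\top U_*=(L-L_*)^\top U_*+L^\top(\bar V\Theta-U_*)+L^\top D_1\Theta,
\]
and each term has squared Frobenius norm at most $d\eta$. This proves the first inequality.

Since $d\eta=o_P(d\gamma^2)$, the matrix $L^\top V^+-Q^+$ is negligible. So $V^+$ is $(\eps+\gamma\sigma)$-good.
\end{proof}

\subsection{Completing the proof}

By Lemmas~\ref{l:init} and~\ref{l:step}, after $i$ rounds $V$ is $(\eps+\gamma^{i+2})$-good. Admissibility gives $\gamma^{2q}=(\eps+1/d)^q=O(\eps)$. So the input to the last round is $\eps$-good, and in that round $\eta=o_P(\eps)$ and $n_1=\lfloor(1-\theta)N\rfloor$.

The output is $f(x)=V^\top Lh+V^\top z-V^\top\bar a$, and $\|V^\top\bar a\|^2=O_P(1/N)$. With $Q^+$ taken from the last round,
\[
\err(f)\le\E\|f(x)-(Q^+)^\top h\|^2=\frac1d\|L^\top V-Q^+\|_F^2+\|V\|_\Gamma^2+\|V^\top\bar a\|^2\le\Big(\frac{1+\theta}{1-\theta}\Big)^2\rho+o_P(\eps).
\]
Choosing $\theta$ so that $((1+\theta)/(1-\theta))^2<1+\delta$ proves the theorem. \qed

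\end{document}
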